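# Adaptive first-order methods beyond mirror descent: convex optimization in the Fisher–Rao geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex functions on the $d$-dimensional simplex that are Lipschitz for the Riemannian metric induced by the entropy. Mirror descent needs $\Omega(\sqrt d)$ iterations to reach constant accuracy on this class, whatever its Bregman function and step-sizes. Nevertheless, the optimal first-order rate in high dimension is $\Theta(\sqrt{\log d/T})$, as for ordinary Lipschitz functions. The upper bound follows from a more general result. Suppose that the optimality gap is at most a concave function $\omega$ of the relative entropy from one solution. Then a parameter-free method, *adaptive replicator descent* (AdaRep), has error $O(\omega((\log d+\log\log T)/T))$, and in high dimension this is optimal for every such $\omega$. No bound on the gradients is required. The method extends to density matrices and to stochastic problems. We also show that the concavity of $\omega$ cannot be dispensed with.

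## 1. Introduction

Entropic mirror descent minimizes an $\ell_1$-Lipschitz convex function over the simplex at the rate $O(\sqrt{\log d/T})$ [23]. Many objectives on the simplex have unbounded gradients, however, and a large literature replaces the Lipschitz condition by conditions relative to a Bregman function $h$ [4, 19, 20]. Antonakopoulos and Mertikopoulos [3] designed an adaptive mirror descent method, AdaMir, for this setting. With $D_h$ the Bregman divergence of $h$, its $\tilde O(1/\sqrt T)$ guarantee holds under *relative continuity*:

$$f(x)-f(x')\;\le\;\langle\nabla f(x),x-x'\rangle\;\le\;G\sqrt{2D_h(x',x)}.\tag{RC}$$

Example 2 of [3] presents (RC) as a generalization of *Riemann–Lipschitz continuity*, which bounds the gradient in a local norm [2]. The implication is immediate if $D_h$ dominates the squared local norm. This leaves out a basic case: the metric induced by the entropy itself, known as the Fisher–Rao or Shahshahani metric. Up to constants, the convex functions that are Lipschitz for this metric are exactly those for which the two *outer* terms of (RC) are in the stated order, with $h$ the entropy. We ask:

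> *Can these functions be minimized at the rate $\sqrt{\log d/T}$? Can mirror descent do so, for some choice of $h$?*

**Our contributions.** The answer to the first question is yes, and the answer to the second is no.

1. For every Bregman function there is an objective in this class on which mirror descent needs $\Omega(\sqrt d)$ iterations, even with clairvoyant step-sizes (Theorem 1).
2. AdaRep needs only a bound of the form $f(x)-f(x^*)\le\omega(\mathrm{KL}(x^*,x))$ at one solution $x^*$, with $\omega$ concave. Without knowing $\omega$, $\min f$ or $T$, it attains the rate $\omega((\log d+\log\log T)/T)$ (Theorem 2). This covers Riemann–Lipschitz and entropy-smooth problems, Poisson and quantum tomography, and $D$-optimal design.
3. In high dimension, no deterministic method has a better rate, for any concave $\omega$ (Theorem 3). For general monotone $\omega$, the radius $\log d/T$ must be replaced by $\sqrt{\log d/T}$ (Theorem 4).
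4. A variant handles bounded noise, and also Riemann–Lipschitz samples, whose noise may be unbounded (Theorem 5).

**Related work.** Mirror descent is nearly optimal for online learning over a wide range of norm-based Lipschitz classes [28]. Beyond those classes, AdaMir and the recent analysis of mirror Polyak [16] adapt between relative continuity and relative smoothness. Theorem 1 applies to both, and to exponentiated gradient with line search [17]. Nesterov's barrier subgradient method [25] does apply to our class, but its rate is polynomial in $d$.

| Method | Requirement | Riemann–Lipschitz | Growth $\omega(s)=s$ |
|---|---|---|---|
| Mirror descent [3, 16, 19] | relative continuity or smoothness | needs $\Omega(\sqrt d)$ steps | needs $\Omega(d)$ steps |
| Barrier subgradient [25] | gradients bounded in the barrier norm | $\tilde O(\sqrt{d/T})$ | – |
| Multiplicative gradient [9, 29] | log-homogeneity and further structure | – | $\log d/T$ on special cases |
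| AdaRep | concave growth at a solution | $\sqrt{\log d/T}$ | $\log d/T$ |

*Table 1: Guarantees on the simplex, omitting constants and $\log\log T$ terms.*

The elementary update that we use is classical. It is the Euler step of the replicator dynamics and a form of the Prod algorithm [7]. Chok and Vasil [8] analyze it for objectives with Lipschitz gradient. For logarithmic losses it gives Cover's algorithm and Soft-Bayes [27], and a matrix version appears in [18]. Zhao [29] and Chu and Li [9] develop its theory for log-homogeneous objectives.

Our step-size rule mixes learning rates as in the iProd algorithm of Koolen and van Erven [15]. It truncates large signals as in [11, 21], and moves up and down a dyadic scale as in [26]. Guarantees that depend only on growth at a solution are known for the Euclidean normalized subgradient method [24, §3.2], [12]. To our knowledge, the entropic guarantees below and their separation from mirror descent are new. Two related recent works study Bregman steps with exchanged arguments [22] and lower bounds for entropy-smooth problems [1].

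## 2. Problem setup and preliminaries

**Problem statement.** Let $d\ge2$. Let $\mathcal V$ be the space of real diagonal, real symmetric, or Hermitian $d\times d$ matrices, with $\langle g,x\rangle=\operatorname{tr}(gx)$. Put

$$\mathcal X=\{x\in\mathcal V:x\succeq0,\ \operatorname{tr}x=1\},\qquad\mathcal X^\circ=\{x\in\mathcal X:x\succ0\}.$$

The diagonal case is the simplex, and there we write $x$ as a vector. We minimize a lower semicontinuous convex function $f:\mathcal X\to\mathbb R\cup\{\infty\}$ that is finite on $\mathcal X^\circ$. We write $x^*$ for a minimizer.

**The oracle model.** A query at $x\in\mathcal X^\circ$ returns $f(x)$ and a subgradient $g$. Boundary queries are excluded, since subgradients need not exist there. To a pair $(x,g)$ we associate

$$r=\langle g,x\rangle I-g,\qquad\delta=\lambda_{\max}(-r)=\max_{z\in\mathcal X}\langle g,z-x\rangle,\qquad\|g\|_{x,*}^2=\langle x,r^2\rangle.$$

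Thus $\langle x,r\rangle=0$ and $\langle z,r\rangle=\langle g,x-z\rangle$ for $z\in\mathcal X$. We call $\delta\geq 0$ the *residual*. If $\delta=0$, then $r=0$ and $x$ is optimal. Stochastic oracles are introduced in Section 6.

**Relative entropy.** For $u,z\in\mathcal X$, let

$$M(u,z)=\sup_{W\in\mathcal V,\ W\succ0}\{\langle u,\log W\rangle-\log\langle z,W\rangle\}.\tag{1}$$

For matrices, this is the measured relative entropy [5]. On the simplex it is the Kullback–Leibler divergence, which we often write as

$$\mathrm{KL}(u,z)=\sum_{u_i>0}u_i\,\phi(z_i/u_i)+\sum_{u_i=0}z_i,\qquad\phi(t)=t-1-\log t.\tag{2}$$

By (1), $M$ is nonnegative and jointly convex, $M(u,u)=0$, and

$$M(u,\lambda z+(1-\lambda)v)\le M(u,z)-\log\lambda\qquad\text{for }v\in\mathcal X,\ \lambda\in(0,1].\tag{3}$$

Our methods start at $X_1=I/d$. We set $D_1=\log d+\operatorname{tr}(x^*\log x^*)\in[0,\log d]$.

We use the following standard facts [6, 10, 13].

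- The logarithm is operator monotone and operator concave.
- If $E_j\succeq0$ sum to $I$ and $c_j>0$, then $\log\sum_jc_jE_j\succeq\sum_j(\log c_j)E_j$ (operator Jensen inequality).
- $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for $A,B\in\mathcal V$ (Golden–Thompson inequality).
- $\langle u,\log w\rangle\le\operatorname{tr}(u\log u)+\log\operatorname{tr}w$ for $u\in\mathcal X$ and $w\succ0$ (Gibbs inequality).

## 3. Riemann–Lipschitz continuity and entropic growth

### 3.1. Riemann–Lipschitz continuity

On the simplex, $\|g\|_{x,*}^2$ is the variance of $g$ under $x$, and $\|\cdot\|_{x,*}$ is dual to the Fisher–Rao norm. For matrices it is dual to the Bures norm, up to normalization.

**Definition 1.** The function $f$ is *Riemann–Lipschitz continuous* with constant $G$ if

$$\|g\|_{x,*}\le G\qquad\text{for all }x\in\mathcal X^\circ,\ g\in\partial f(x).\tag{RLC}$$

**Proposition 1.** *Under* (RLC), *for all $u,z\in\mathcal X$,*

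$$|f(z)-f(u)|\le G\min\{\pi,\,2\sqrt{M(u,z)}\}.$$

*Conversely, on the simplex, if $f(z)-f(x)\le G\sqrt{2\,\mathrm{KL}(x,z)}$ for all $x,z\in\mathcal X^\circ$, then* (RLC) *holds.*

The proof is in Appendix A. So (RLC) is the outer inequality of (RC) for the entropy, up to a factor $\sqrt2$. The gradient inequality in (RC) is much more restrictive.

**Example 1.** On the simplex, let $f(x)=\max_j\{c_j-\sum_ia_{ji}\sqrt{x_i}\}$ with $a_j\ge0$. This includes max-min allocation with square-root utilities and the smallest enclosing Hellinger ball problem. It satisfies (RLC) with $G=\max_j\|a_j\|_2/2$.

Yet already for $d=2$, the function $-\sqrt s$, where $s=x_1$, fails (RC) for every $h$ that is finite on $[0,1]$. Indeed, (RC) would give

$$h(\tfrac12)-h(s)-h'(s)(\tfrac12-s)\ge\frac{(1/2-s)^2}{8G^2s}\qquad(0<s<1/2).$$

A finite convex $h$ on $[0,1]$ is bounded, so this forces $-h'(s)\ge c/s$ near $0$ for some $c>0$. That contradicts boundedness.

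### 3.2. Entropic growth

Our analysis uses the outer inequality only at a solution, and it allows any concave function in place of the square root.

**Definition 2.** A concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is an *entropic modulus* of $f$ at $x^*$ if

$$f(z)-f(x^*)\le\omega(M(x^*,z))\qquad\text{for all }z\in\mathcal X^\circ.\tag{EG}$$

Every bounded convex function has an entropic modulus, and (RLC) gives $\omega(s)=2G\sqrt s$. Several standard problems have a linear one.

**Proposition 2.**

1. *On the simplex, suppose that $f$ is finite and $L\sum_ix_i\log x_i-f(x)$ is convex. Then* (EG) *holds with $\omega(s)=2(L+\max f-\min f)\,s$.*
2. *(Poisson and quantum tomography.) Let $f(x)=-\sum_jp_j\log\langle A_j,x\rangle$, where $A_j\succeq0$ are nonzero, $p_j>0$ and $\sum_jp_j=1$. Then* (EG) *holds with $\omega(s)=s$.*
3. *($D$-optimal design.) On the simplex, let $f(x)=-\log\det\sum_ix_ia_ia_i^\top$, where the $a_i$ span $\mathbb R^q$. Then* (EG) *holds with $\omega(s)=qs$.*

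### 3.3. The limits of mirror descent

Example 1 shows that the existing analysis does not cover these classes. We now show that the algorithm itself is slow on them. Let $h$ be strictly convex and differentiable on the open simplex; it may blow up at the boundary. A *run of mirror descent* is a sequence in $\mathcal X^\circ$ satisfying

$$X_{t+1}=\arg\min_x\{\gamma_t\langle g_t,x\rangle+D_h(x,X_t)\},$$

where $g_t$ is the oracle's answer at $X_t$. The step-sizes $\gamma_t\ge0$ are arbitrary and may depend on all of $f$.

**Theorem 1.** *Let $d\ge37$, and fix $h$ and $X_1\in\mathcal X^\circ$. In each case below there is a convex $f$ on the simplex, with a fixed selection of subgradients, such that every run satisfies*

$$f(x)-\min f\ge1/6\qquad\text{for all }x\in\operatorname{conv}\{X_1,\dots,X_T\}.$$

1. *$f$ satisfies* (RLC) *with $G=1$, and $T\le\sqrt{d-1}/4$.*
2. *$f$ satisfies* (EG) *with $\omega(s)=s$, and $T\le(d-1)/4$.*

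The hard objectives add to a linear function a penalty on the smallest coordinate. Each gradient then carries a spike, and the accumulated spikes outweigh the useful direction. The proof, in Appendix C, also covers dual averaging with arbitrary nonnegative weights.

## 4. Adaptive replicator descent

### 4.1. The replicator step

For $w,W\succ0$, write $w\odot W=\exp(\log w+\log W)$. On the simplex this is the coordinatewise product. Consider the update

$$w_1=I/d,\qquad X_t=w_t/\operatorname{tr}w_t,\qquad w_{t+1}=w_t\odot(I+\gamma_tr_t),\tag{REP}$$

which is well defined if $\gamma_t\delta_t<1$. Entropic mirror descent would use $\exp(\gamma_tr_t)$ in place of $I+\gamma_tr_t$.

The progress of (REP) towards a point $u$ is $\langle u,\log(I+\gamma r)\rangle$. The usual second-order expansion of the logarithm produces the term $\langle u,r^2\rangle$, which is unbounded under our assumptions. We use an exact identity instead.

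**Lemma 1.** *For every $u\in\mathcal X$ and $W\succ0$, there is $z\in\mathcal X$ with*

$$\langle u,\log W\rangle=\log\langle z,W\rangle+M(u,z).$$

On the simplex one takes $z_i\propto u_i/W_i$. This is the equality case of the Donsker–Varadhan formula, which also underlies the duality of Honda and Takemura [14]. For $W=I+\gamma r$, the lemma gives

$$\langle u,\log(I+\gamma r)\rangle=\log\bigl(1+\gamma\langle g,x-z\rangle\bigr)+M(u,z).\tag{4}$$

So the step competes with a displaced comparator $z$, and it gains $M(u,z)$ for the displacement. By convexity, the loss from the displacement is at most $f(z)-f(u)$, a difference of *values*. This is why the outer inequality suffices.

### 4.2. The method's step-size

The best step-size depends on $\omega$. The admissible step-sizes depend on the residual, which may be unbounded. We therefore keep one weight $w_k$ for each step-size

$$\gamma_k=2^{-k}/\delta_0,\qquad k=1,2,\dots,$$

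together with a *level* $k_t$ that marks the largest step-size currently in use. The query point is chosen so that the total weight cannot increase.

### 4.3. The AdaRep algorithm

> **Algorithm 1 (AdaRep).** Set $k_1=1$ and $w_k=\dfrac{I}{d\,k(k+1)}$ for $k\ge1$. For $t=1,2,\dots$:
>
> 1. Call the indices $k_t\le k\le t$ *active*. Let $X_t$ be $\sum_{k\text{ active}}\gamma_kw_k$, normalized to unit trace.
> 2. Query $g_t$ at $X_t$, and compute $r_t$ and $\delta_t$.
> 3. Set $\alpha_t=\min\{1,\,1/(2\gamma_{k_t}\delta_t)\}$. Call the stage *truncated* if $\alpha_t<1$, and *regular* otherwise.
> 4. Replace $w_k$ by $w_k\odot(I+\alpha_t\gamma_kr_t)$ for every active $k$.
> 5. Set $k_{t+1}=k_t+1$ after a truncated stage, and $k_{t+1}=\max\{k_t-1,1\}$ after a regular stage.

The point $X_1=I/d$ does not depend on $\delta_0$. With an exact oracle we stop if $\delta_1=0$, and otherwise take $\delta_0=\delta_1/d$. The method then has no parameters and is invariant under rescaling of $f$. It makes one query per stage.

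## 5. Deterministic analysis and results

### 5.1. Rate interpolation

**Theorem 2.** *Let $\Lambda_T=D_1+2\log\log_2(32d^2T)$. For every entropic modulus $\omega$ of $f$ and every $T\ge40\log(dT)$, AdaRep satisfies*

$$\min_{t\le T}f(X_t)-\min f\le384\,\omega(\Lambda_T/T).$$

We have not optimized the constants. Under (RLC) the rate is $O(G\sqrt{\Lambda_T/T})$, and for the problems of Proposition 2 it is $O(\omega(1)\Lambda_T/T)$. On both families of Theorem 1, AdaRep reaches any fixed accuracy in $O(\log d)$ stages.

The proof rests on two lemmas. The first bounds the total progress. Write $P_{k,t}=\langle x^*,\log(I+\alpha_t\gamma_kr_t)\rangle$.

**Lemma 2.** *For arbitrary signals $g_t$ and all $k,T$, AdaRep satisfies*

$$\sum_{t\le T:\ k\text{ active at }t}P_{k,t}\le K_k:=D_1+\log(k(k+1)).$$

*This holds for any rule that selects levels $k_t\le t$. Likewise,* (REP) *satisfies $\sum_{t\le T}\langle x^*,\log(I+\gamma_tr_t)\rangle\le D_1$.*

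The second lemma bounds the progress of one step from below.

**Lemma 3.** *Let $f(u)<\infty$ and $a,b\ge0$. Suppose that $f(z)-f(u)\le a+bM(u,z)$ for all $z\in\mathcal X^\circ$. Let $x\in\mathcal X^\circ$, $g\in\partial f(x)$, and $\gamma>0$ with $\gamma\delta\le1/2$. Put $\Delta=f(x)-f(u)$ and $P=\langle u,\log(I+\gamma r)\rangle$.*

1. *If $\gamma b\le1/2$, then $P\ge\min\{\frac23\gamma(\Delta-a),\ 2\gamma(\Delta-a)\}$.*
2. *If $\gamma\delta=1/2$, then $\Delta-a+\delta/2\le b\,(P+\log4)$.*
3. *If $\gamma b\le1/2$, then $e^P\ge1+\gamma(\Delta-a)$.*

A concave modulus supplies the hypothesis of Lemma 3 at every scale $\rho>0$:

$$\omega(s)\le a+bs\qquad\text{with }a=\omega(\rho),\quad b=\omega(\rho)/\rho.\tag{5}$$

Part 1 then gives the desired rate for a step-size of order $1/b$, provided that this step-size is used often enough. Part 2 ensures that it is. A residual much larger than $b$ forces large progress, so by Lemma 2 such residuals are rare. The details are in Appendix B.

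### 5.2. Optimality

In the lower bounds, a method's output counts as one of its $T$ queries.

**Theorem 3.** *Let $d\ge16T$ and $\kappa=\min\{T,\lfloor\log_2(d/(8T))\rfloor\}$. For every deterministic first-order method on the simplex and every $\omega$ as in Definition 2, there is a convex $f$ with entropic modulus $\omega$ such that*

$$\min_{t\le T}f(X_t)-\min f\ge\frac{\omega(\kappa/T)}{2016}.$$

*There is also a convex $f$ satisfying* (RLC) *on which the error is at least $\frac G{21}\sqrt{\kappa/T}$.*

Fix $c>0$, and let $d$ be large with $40\log(dT)\le T\le d^{1-c}$. Theorems 2 and 3 show that the minimax error of deterministic methods is $\Theta(\omega(\log d/T))$ under (EG), and $\Theta(G\sqrt{\log d/T})$ under (RLC). The constants depend only on $c$.

### 5.3. Non-concave moduli

In Euclidean space, the normalized subgradient method competes with the largest value of $f$ on a ball around $x^*$. For squared radius $\rho$ it needs $O(1/\rho)$ queries, with no assumption on the shape of the growth [24]. The entropic analogue has a different exponent. Let

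$$\bar f(\rho)=\sup\{f(z):z\in\mathcal X,\ M(x^*,z)\le\rho\}.$$

**Theorem 4.**

1. *Let $\rho\in(0,1]$. Run* (REP) *with $\gamma_t=\rho/(8\delta_t)$, stopping if $\delta_t=0$. If $T>32D_1/\rho^2$, then $\min_{t\le T}f(X_t)\le\bar f(\rho)$.*
2. *Let $n,\kappa$ be positive integers with $d\ge n^22^\kappa$, and let $T<n^2\kappa/4$. For every deterministic first-order method on the simplex, there is a convex $f$ with $\bar f(1/(72n))=\min f<\min_{t\le T}f(X_t)$.*

Hence, for small $\rho$ and $d\ge\rho^{-3}$, reaching the value $\bar f(\rho)$ takes $\Theta(\log d/\rho^2)$ queries. In particular, no deterministic method satisfies Theorem 2 for all monotone $\omega$.

## 6. Stochastic analysis

Let $\mathcal F_t$ be the history before the $t$-th oracle answer. We consider two models.

- **(S1)** The function $f$ has entropic modulus $\omega$, and its exact residuals are at most $B$. The oracle returns $g_t=\nabla f(X_t)+U_t$, where $\mathbb E[U_t\mid\mathcal F_t]=0$ and $\|U_t\|_{\rm op}\le\sigma$.
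- **(S2)** We have $f=\mathbb E F_t$ for i.i.d. lower semicontinuous convex functions $F_t$, each satisfying (RLC). The oracle returns $g_t\in\partial F_t(X_t)$.

The noise in (S1) is that of [3]. One can always take $B=\sup f-\min f$. For the last two problems of Proposition 2, which may be unbounded, one can take $B=1$ and $B=q$ respectively. In (S2) the noise need not be bounded in any fixed norm.

Frequent truncation would bias the signal, so we modify Algorithm 1 as follows. After a regular stage we keep $k_{t+1}=k_t$, and $\delta_0>0$ is now an arbitrary constant. The output $\bar X_T$ is the average of $X_t$ over the regular stages $t\in(T/2,T]$. No function values are used.

**Theorem 5.** *Assume* (S1), *and put*

$$H=\max\{\delta_0,B,2\sigma,\omega(1)\},\qquad\nu=\log_2(16HT/\delta_0),\qquad\Lambda=D_1+2\log\nu.$$

*If $T\ge\max\{\nu^2,\Lambda\}$, then*

$$\mathbb Ef(\bar X_T)-\min f\le60\,\omega\Bigl(\frac\Lambda T\Bigr)+114\,\sigma\sqrt{\frac\Lambda T}+48\,(B+\delta_0)\frac\Lambda T.$$

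*Under* (S2), *the same statement holds with $\sigma=B=\pi G$ and with $\omega$ replaced by $0$.*

The proof, in Appendix B, has two steps. First, the level never passes the index of the appropriate step-size, so only $O(\nu)$ stages are truncated. Second, the progress of that index is bounded below by the optimality gap, a martingale difference and small error terms.

## 7. Concluding remarks

Under a fixed norm, bounding the increments of a convex function amounts to bounding its gradients. Relative to the entropy, the two conditions in (RC) define classes with the same first-order complexity, but only the smaller class is efficiently solved by mirror descent.

Our results have two limitations. The lower bounds of Theorems 3 and 4 concern deterministic methods. Also, Theorem 2 does not cover objectives with power-type poles, such as $1/x_1$, because these have no concave entropic modulus. It would be interesting to know which other Bregman geometries admit an identity like (4).

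## Appendix A. Regularity conditions

**Proof of Proposition 1.** Let $u,z\in\mathcal X^\circ$ and put $A=u^{-1/2}(u^{1/2}zu^{1/2})^{1/2}u^{-1/2}\succ0$, so that $AuA=z$. We use the standard construction of the Bures geodesic. The matrices $u^{1/2}$ and $Au^{1/2}$ have unit Frobenius norm. Their inner product is $\langle u,A\rangle=\cos\theta$ for some $\theta\in[0,\pi/2)$.

Let $\psi_\tau$, $0\le\tau\le\theta$, be the unit-speed great circle arc joining them. Each $\psi_\tau$ is a nonnegative combination of the endpoints, so it is invertible and $x_\tau=\psi_\tau\psi_\tau^*\in\mathcal X^\circ$. The function $\tau\mapsto f(x_\tau)$ is Lipschitz. Wherever it is differentiable, its derivative equals $\langle g,\dot x_\tau\rangle=-\langle r,\dot x_\tau\rangle$ for any $g\in\partial f(x_\tau)$. Moreover,

$$|\langle r,\dot x_\tau\rangle|\le2\|r\psi_\tau\|_F\|\dot\psi_\tau\|_F=2\|g\|_{x_\tau,*}\le2G.$$

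Hence $|f(z)-f(u)|\le2G\theta\le\pi G$. Now take $W=A^{-2}$ in (1). Since $\langle z,W\rangle=1$, Jensen's inequality gives

$$M(u,z)\ge-2\langle u,\log A\rangle\ge-2\log\cos\theta\ge\theta^2.$$

This proves the claim on $\mathcal X^\circ$. For general $u,z$, mix both points with $I/d$ using weight $\tau$, and let $\tau\downarrow0$. The divergence does not increase, by joint convexity. The values of $f$ converge, by convexity and lower semicontinuity.

For the converse, take $z_i=x_i(1-\tau r_i)$. Then $f(z)-f(x)\ge\tau\|g\|_{x,*}^2$ and $2\,\mathrm{KL}(x,z)=\tau^2\|g\|_{x,*}^2+O(\tau^3)$. Let $\tau\downarrow0$. ∎

**Proof of Proposition 2.** Write $u=x^*$ and fix $z\in\mathcal X^\circ$.

*Part 1.* Let $p_i=\min\{z_i,2u_i\}$ and $\mu=1-\sum_ip_i$. Then $z=(1-\mu)z'+\mu z''$, where $z'=p/(1-\mu)$ and $z''\in\mathcal X$. Since $(t-2)_+\le2\phi(t)$, equation (2) gives $\mu\le2\,\mathrm{KL}(u,z)$.

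The point $z'$ lies in the face whose relative interior contains $u$. On this face, $f$ and $L\sum_ix_i\log x_i-f$ are convex, and their sum is differentiable at $u$. So both are differentiable at $u$, and the derivative of $f$ along the face vanishes. It follows that $f(z')-f(u)\le L\,\mathrm{KL}(z',u)$.

Let $\chi(t)=t\log t-t+1\ge0$. Comparing second derivatives shows that $\chi\le2\phi$ on $(0,2]$. As $\phi$ increases on $[1,\infty)$,

$$(1-\mu)\mathrm{KL}(z',u)+\chi(1-\mu)=\sum_{u_i>0}u_i\chi(p_i/u_i)\le2\,\mathrm{KL}(u,z).$$

The claim follows from $f(z)\le(1-\mu)f(z')+\mu\max f$.

*Part 2.* Let $E_j=p_jA_j/\langle A_j,u\rangle$. Optimality of $u$ gives $E_0:=I-\sum_jE_j\succeq0$. Also $\langle u,E_j\rangle=p_j$ and $\langle u,E_0\rangle=0$. Put $c_j=\langle A_j,u\rangle/\langle A_j,z\rangle$ and $W=\tau E_0+\sum_jc_jE_j$, with $\tau>0$. Then $\langle z,W\rangle\le1+\tau$. By the operator Jensen inequality,

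$$\langle u,\log W\rangle\ge\sum_jp_j\log c_j=f(z)-f(u).$$

Insert $W$ in (1) and let $\tau\downarrow0$.

*Part 3.* By the Cauchy–Binet formula, $e^{-f(x)}=\sum_{|S|=q}c_S\prod_{i\in S}x_i$ with $c_S\ge0$. Draw $S$ with probability proportional to $c_S\prod_{i\in S}u_i$. By optimality, $\Pr(i\in S)=-u_i\partial_if(u)=qu_i$. Jensen's inequality gives

$$f(z)-f(u)\le-\log\mathbb E\prod_{i\in S}\frac{z_i}{u_i}\le q\,\mathrm{KL}(u,z).\qquad∎$$

## Appendix B. Convergence analysis of AdaRep

### B.1. The deterministic case

**Proof of Lemma 1.** On the positive definite cone, $\Phi(V)=\langle u,\log V\rangle$ is differentiable, concave and monotone. It satisfies $\Phi(cV)=\Phi(V)+\log c$ for $c>0$. Hence $p=\nabla\Phi(W)$ satisfies $p\succeq0$ and $\langle p,W\rangle=1$. For $V\succ0$ and $c=\langle p,V\rangle>0$, concavity gives

$$\Phi(V)-\log\langle p,V\rangle=\Phi(V/c)\le\Phi(W)+\langle p,V/c-W\rangle=\Phi(W).$$

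So, for $z=p/\operatorname{tr}p$, the supremum in (1) is attained at $W$. ∎

**Proof of Lemma 2.** For active $k$ we have $I+\alpha_t\gamma_kr_t\succeq I/2$, so the update is well defined. By the Golden–Thompson inequality, stage $t$ increases $\sum_k\operatorname{tr}w_k$ by at most

$$\alpha_t\sum_{k\text{ active}}\gamma_k\langle w_k,r_t\rangle.$$

This is a multiple of $\langle X_t,r_t\rangle=0$. The total trace is initially $1$, so $\operatorname{tr}w_k\le1$ at all times. After $T$ stages, the Gibbs inequality gives

$$\sum_{t\le T:\ k\text{ active at }t}P_{k,t}-\log(d\,k(k+1))=\langle x^*,\log w_k\rangle\le\operatorname{tr}(x^*\log x^*).$$

The argument for (REP) is the same, with a single weight. ∎

**Proof of Lemma 3.** Let $\ell(z)=f(x)+\langle g,z-x\rangle\le f(z)$. Then

$$\ell(z)-f(u)\le a+bM(u,z)\qquad\text{for all }z\in\mathcal X.\tag{6}$$

For boundary points this follows by applying the hypothesis at $(1-\tau)z+\tau I/d$, using (3), and letting $\tau\downarrow0$.

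Take $z$ from Lemma 1 with $W=I+\gamma r$. Put $s=M(u,z)$ and $y=\gamma(f(x)-\ell(z))$. Then $y\ge-\gamma\delta\ge-1/2$, and (4) reads

$$P=s+\log(1+y).\tag{7}$$

If $\gamma b\le1/2$, then (6) at $z$ gives

$$\gamma(\Delta-a)\le y+s/2.\tag{8}$$

*Part 1.* If $y<0$, then $y\le\frac12\log(1+y)$, and (8) gives $\gamma(\Delta-a)\le P/2$. If $y\ge0$, let $z'=\lambda z+(1-\lambda)x$ with $\lambda=1/(1+y)$. By (3), $M(u,z')\le P$. Hence (6) at $z'$ gives

$$\gamma(\Delta-a)\le\frac y{1+y}+\frac P2\le\log(1+y)+\frac P2\le\frac{3P}2.$$

*Part 2.* Choose $v\in\mathcal X$ with $\ell(v)=f(x)+\delta$. Let $z'=\lambda z+(1-\lambda)v$ with $\lambda=1/(4(1+y))\le1/2$. Since $\ell(z)=f(x)-2\delta y$,

$$\ell(z')=f(x)+\delta-\lambda\delta(1+2y)\ge f(x)+\delta/2.$$

By (3), $M(u,z')\le P+\log4$. Apply (6) at $z'$.

*Part 3.* By (7) and (8), $e^P\ge(1+y)(1+s)\ge1+y+s/2\ge1+\gamma(\Delta-a)$. ∎

**Proof of Theorem 2.** Write $\Lambda=\Lambda_T\ge1$, and take $a,b$ from (5) with $\rho=\Lambda/T$. Let $\Delta_t=f(X_t)-\min f$ and $\varepsilon=\min_{t\le T}\Delta_t$. If $a=0$, then (5) shows that every point of $\mathcal X^\circ$ is optimal. We may therefore assume that $\varepsilon>2a>0$.

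*Step 1: locating the right step-size.* Since $\operatorname{tr}r_1=0$ and $r_1\succeq-\delta_1I$, we have $r_1\preceq(d-1)\delta_1I$. Thus

$$2a<\Delta_1\le\langle x^*,r_1\rangle\le d\delta_1.$$

Apply Lemma 3(2) at $X_1$ with $\gamma=1/(2\delta_1)$. There $P\le\log((d+1)/2)$, so $\delta_1/2\le b\log(2d+2)\le bd$. Consequently $\gamma_1b=db/(2\delta_1)\ge1/4$, and there is an index $m\ge2$ with

$$1/32<\gamma_mb\le1/16.$$

It satisfies $2^m<32bd/\delta_1<16d^2T$. Hence $m+1\le\log_2(32d^2T)$ and $K_m\le\Lambda$. For $j\ge0$ we also have

$$K_{m+j}\le K_m+\frac jm+\frac j{m+1}\le\Lambda+j.$$

By Lemma 3(1), whenever an index $k\ge m$ is active at a stage $t\le T$,

$$P_{k,t}\ge\tfrac23\alpha_t\gamma_k(\Delta_t-a)\ge\tfrac13\alpha_t\gamma_k\varepsilon>0.\tag{9}$$

*Step 2: truncation at high levels is rare.* Suppose that stage $t$ is truncated and $k_t=m+j$ with $j\ge0$. Then $\alpha_t\gamma_{m+j}\delta_t=1/2$ and $\delta_t>1/(2\gamma_{m+j})\ge8b\,2^j$. Lemma 3(2) gives

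$$P_{m+j,t}\ge4\cdot2^j-\log4\ge2^{j+1}.$$

By (9), all other terms in Lemma 2 for the index $m+j$ are positive. So there are at most $(\Lambda+j)2^{-j-1}$ such stages. Summing over $j$, the number $N$ of truncated stages with $k_t\ge m$ is at most $\Lambda+1$.

*Step 3: counting the useful stages.* Let $R$ be the number of regular stages with $k_t\le m$. The level starts at $1$ and moves by at most one per stage. For each $k$, the number of moves from $k$ to $k+1$ therefore exceeds the number of moves back by $0$ or $1$.

It follows that at most $N$ regular stages have $k_t>m$, and at most $R+m$ truncated stages have $k_t<m$. Hence $T\le2R+2N+m$.

Put $\vartheta=\log(dT)$. The assumption $T\ge40\vartheta$ implies $\vartheta\ge3$. Then $m\le4+3\vartheta$ and $\Lambda\le\vartheta+2\log(5+3\vartheta)\le3\vartheta$, so

$$4N+6m\le30\vartheta+28\le T.$$

The number of regular stages with $k_t\le m\le t$ is thus at least $R-m\ge(T-2N-3m)/2\ge T/4$.

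*Step 4: conclusion.* At each of these stages the index $m$ is active and $\alpha_t=1$. By (9) and Lemma 2, $T\gamma_m\varepsilon/12\le\Lambda$. Therefore $\varepsilon\le12\rho/\gamma_m\le384\,b\rho=384\,a$. ∎

**Proof of Theorem 4(1).** If the method stops, it has found a minimizer. Otherwise, consider a stage with $f(X_t)>\bar f(\rho)$, and put $\eta=\gamma_t\delta_t=\rho/8$. Use the notation $\ell,z,v,s,y,P$ from the proof of Lemma 3, with $u=x^*$. Identity (7) holds without any growth assumption, and $y\ge-\eta$.

If $s>\rho/2$, then $P\ge\rho/2+\log(1-\eta)\ge\rho/4$.

If $s\le\rho/2$, let $z'=\lambda z+(1-\lambda)v$ with $\lambda=e^{-\rho/2}$. By (3), $M(x^*,z')\le\rho$, so $\ell(z')\le f(z')<f(X_t)$. This says that $\lambda y-(1-\lambda)\eta>0$. Thus $y>\eta\rho/2=\rho^2/16$, and $P\ge\rho^2/32$.

In both cases $P\ge\rho^2/32$. By Lemma 2, this cannot happen at all of the first $T>32D_1/\rho^2$ stages. ∎

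### B.2. The stochastic case

**Proof of Theorem 5.** Let $\rho=\Lambda/T\in[1/T,1]$, and take $a,b$ from (5). Under (S2), set $a=b=0$. Put

$$\beta=\max\{\delta_0,\,B,\,b,\,2\sigma/\sqrt\rho\}\le HT.$$

Choose $m$ such that $\gamma:=\gamma_m$ satisfies $1/(8\beta)<\gamma\le1/(4\beta)$. This index is deterministic. We have $2^m<8HT/\delta_0$, so $m+1\le\nu$ and $K_m\le\Lambda$. Also $m\le\sqrt T\le T/4$ and $\gamma\sigma\le\sqrt\rho/8$.

*Step 1: the level is bounded.* In both models $\delta_t\le B+2\sigma\le2\beta$; under (S2) this follows from Proposition 1. So no stage at level $m$ is truncated. Hence $k_t\le m$ throughout, fewer than $m$ stages are truncated, and the index $m$ is active for all $t\ge m$.

*Step 2: the one-step bound.* Let $\Delta_t=f(X_t)-\min f$. We claim that, for $t\ge m$,

$$P_{m,t}\ge\tfrac23\alpha_t\gamma\Delta_t+\alpha_t\gamma\zeta_t-2\gamma a-8\gamma^2\sigma^2,\tag{10}$$

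where $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $|\zeta_t|\le2\sigma$. Write $\eta=\alpha_t\gamma$, and recall that $\log(1+y)\ge y-y^2$ for $y\ge-1/2$.

Under (S1), split $r_t=r'+r''$ into the contributions of $\nabla f(X_t)$ and $U_t$. By operator concavity,

$$P_{m,t}\ge\tfrac12\langle x^*,\log(I+2\eta r')\rangle+\tfrac12\langle x^*,\log(I+2\eta r'')\rangle.$$

Since $2\eta\max\{B,b\}\le1/2$, Lemma 3(1) bounds the first term below by $\frac23\eta\Delta_t-2\eta a$. Since $\|2\eta r''\|_{\rm op}\le4\gamma\sigma\le1/2$, the second term is at least $\eta\zeta_t-8\gamma^2\sigma^2$, where $\zeta_t=\langle U_t,X_t-x^*\rangle$.

Under (S2), Proposition 1 gives $F_t(z)-F_t(x^*)\le2\eta G^2+M(x^*,z)/(2\eta)$. Put $\Delta'=F_t(X_t)-F_t(x^*)$, so that $|\Delta'|\le\sigma$. Lemma 3(3), applied to $F_t$, gives

$$P_{m,t}\ge\log\bigl(1+\eta(\Delta'-2\eta G^2)\bigr)\ge\eta\Delta'-8\gamma^2\sigma^2.$$

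Here we used $|\eta(\Delta'-2\eta G^2)|\le2\gamma\sigma\le1/4$. As $\Delta_t\geq0$, this proves (10) with $\zeta_t=\Delta'-\Delta_t$.

*Conclusion.* Sum (10) over $m\le t\le T$ and use Lemma 2. Since $\alpha_t\ne1$ at fewer than $m$ stages,

$$\frac23\sum_{t=m}^T\alpha_t\Delta_t\le\frac\Lambda\gamma+2aT+8\gamma\sigma^2T+2\sigma m-\sum_{t=m}^T\zeta_t.$$

At least $T/4$ stages in $(T/2,T]$ are regular. By convexity, $f(\bar X_T)-\min f\le\frac4T\sum_{t=m}^T\alpha_t\Delta_t$. Taking expectations,

$$\mathbb Ef(\bar X_T)-\min f\le6\,(8\beta\rho+2a+3\sigma\sqrt\rho).$$

Finally, $\beta\rho\le(B+\delta_0)\rho+a+2\sigma\sqrt\rho$, which gives the stated bound. ∎

## Appendix C. Lower bounds

### C.1. Mirror descent

**Proof of Theorem 1.** Define

$$a_i=\inf\{D_h(y,X_1):y\in\mathcal X^\circ,\ y_i\ge2/3\},$$

and choose $j$ to maximize $a_j$. We first note that $X_{1,j}<2/3$. Otherwise $a_j=0$, whereas strict convexity gives $a_i>0$ for $i\ne j$.

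Consider the convex function

$$f(x)=-x_j-\psi\bigl(\min_{i\ne j}x_i\bigr),$$

with $\psi(s)=\sqrt s$ in case 1 and $\psi(s)=(d-1)s/2$ in case 2. The oracle returns $-e_j-\psi'(x_i)e_i$, where $i$ is the least index attaining the minimum. This index has $x_i\le1/(d-1)$. Hence $\psi'(x_i)\ge A$, where $A=\sqrt{d-1}/2$ in case 1 and $A=(d-1)/2$ in case 2. In both cases $T\le A/2$.

We claim that $X_{t,j}<2/3$ for all $t\le T$. The iterates are interior, so their optimality conditions telescope. They show that $X_t$ maximizes

$$Q(x)=\langle\theta,x\rangle-D_h(x,X_1),\qquad\text{where }\theta=-\sum_{s<t}\gamma_sg_s=\Gamma e_j+c.$$

Here $\Gamma=\sum_{s<t}\gamma_s$. The vector $c\ge0$ has $c_j=0$ and at most $t-1$ nonzero entries, and $\sum_ic_i\ge A\Gamma$.

If $\Gamma=0$, then $X_t=X_1$. Otherwise, since $t-1<A/2$, the largest entry $c_i$ exceeds $2\Gamma$. If $X_{t,j}\ge2/3$, we would then have

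$$Q(X_t)\le\tfrac23\Gamma+\tfrac13c_i-a_j<\tfrac23c_i-a_i\le\sup\{Q(y):y\in\mathcal X^\circ,\ y_i\ge2/3\}.$$

This is a contradiction, and the claim follows. So every $x$ in the convex hull of the iterates has $x_j\le2/3$. On the other hand, $\min f\le f(e_j)=-1$.

In case 1, such a point has $f(x)\ge-2/3-1/\sqrt{d-1}\ge-5/6$. Also, $\|e_j\|_{x,*}\le1/2$ and $\|e_i/(2\sqrt{x_i})\|_{x,*}\le1/2$ on $\mathcal X^\circ$. Up to an additive constant, every subgradient is a convex combination of gradients of active pieces. So (RLC) holds with $G=1$.

In case 2, we have $f(x)\ge-x_j-(1-x_j)/2$ on $\mathcal X$. Thus $e_j$ is a minimizer, and $f(x)\ge-5/6$ when $x_j\le2/3$. Finally, $f(z)-f(e_j)\le1-z_j\le-\log z_j=\mathrm{KL}(e_j,z)$. ∎

### C.2. Arbitrary deterministic methods

Both proofs use a resisting oracle in the manner of Nemirovski and Yudin [23]. We write $x(S)=\sum_{i\in S}x_i$, and we use $\phi(t)\ge(1-t)^2/2$ for $0<t\le1$.

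Given at least $n2^\kappa$ coordinates, label them surjectively by pairs in $\{1,\dots,n\}\times\{0,1\}^\kappa$. The first entry of a label is the coordinate's *block*. A *cell* is a pair consisting of a block and one of the $\kappa$ bit positions. Each cell splits its block into two *halves*, according to the value of that bit.

The adversary uses each cell at most once, selecting one of its halves. A block is *exhausted* when all its cells have been used. Whatever the selections, each block $p$ contains a coordinate $j_p$ that belongs to all of its selected halves.

**Proof of Theorem 3.** Let $n=\lceil8T/\kappa\rceil$. Then $n\le\min\{8T,9T/\kappa\}$, so $n2^\kappa\le d$.

At the query $X_t$, select a half $S_t$ of smallest $X_t$-mass among the halves of all unused cells. Fewer than $n/8$ blocks are exhausted, so some other block has mass at most $8/(7n)$. Hence $nX_t(S_t)\le4/7$. Define

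$$\ell_t(x)=\frac34-\frac t{28T}-n\,x(S_t),\qquad\Psi_t=\max\{0,\ell_1,\dots,\ell_t\}.$$

For a scale $c\geq0$ fixed below, answer with the value of $c\Psi_t$ and the gradient of its first active piece.

We have $\ell_t(X_t)\ge1/7$. For $t'>t$, the choice of $S_t$ gives $\ell_{t'}(X_t)<\ell_t(X_t)$. Thus $\Psi_T=\Psi_t$ near $X_t$, and all answers are consistent with $f=c\Psi_T$. This function vanishes at $x^*=\frac1n\sum_pe_{j_p}$, so every query has error at least $c/7$.

If $\Psi_T(z)>0$, then $nz_{j_p}<3/4$ for some $p$, and (2) gives $\mathrm{KL}(x^*,z)\ge1/(32n)$. Since $\Psi_T\le1$, the choice $c=\omega(1/(32n))$ makes $\omega$ an entropic modulus of $f$. By concavity, $c\ge\omega(\kappa/T)/288$. This proves the first claim.

For the second claim, an active piece $\ell_t$ at $x$ has $nx(S_t)\le1$. Its gradient therefore has variance at most $n^2x(S_t)\le n$ under $x$. The choice $c=G/\sqrt n$ gives (RLC), and $c/7\ge\frac G{21}\sqrt{\kappa/T}$. ∎

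**Proof of Theorem 4(2).** Partition the coordinates into $n$ groups, each of size at least $n2^\kappa$. Give each group its own blocks and cells. At the query $X_t$, pick a group $J$ with $X_t(J)\ge1/n$, and distinguish two cases.

- If fewer than $n\kappa/4$ cells of $J$ have been used, then fewer than $n/4$ of its blocks are exhausted. Select a half $S_t$ of an unused cell of $J$ with $nX_t(S_t)\le\frac23X_t(J)$. Set $\ell_t(x)=\frac56x(J)-n\,x(S_t)-\frac1{12n}$.
- Otherwise, set $\ell_t(x)=x(J)-\frac1{12n}$.

In both cases $\ell_t(X_t)>0$. Choose $c_t>0$ so small that $c_t\ell_t(X_s)<c_s\ell_s(X_s)$ for all $s<t$. Answer according to $\max\{0,c_1\ell_1,\dots,c_t\ell_t\}$. As before, the answers are consistent with the final maximum $f$, and $f(X_t)>0$ for all $t\le T$.

Since $T<n^2\kappa/4$, some group $J^*$ was picked fewer than $n\kappa/4$ times. The second case never occurred for it. Let $x^*=\frac1n\sum_pe_{j_p}$, with $p$ ranging over the blocks of $J^*$.

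Suppose that $\mathrm{KL}(x^*,z)\le1/(72n)$. By (2), every other group has $z$-mass at most $1/(72n)$, and $nz_{j_p}\ge5/6$ for every $p$. Hence $\ell_t(z)\le0$ for all $t$, and $f(z)=0=\min f$. ∎
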